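# Robust Estimation When the Censoring Mechanism Is Unknown: Minimax Rates for Regression with a Right-Censored Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators for regression on a right-censored event time assume either that censoring is independent of the outcome given the event time, or that it is independent of the event time given the outcome. Each assumption permits root-$n$ estimation. We determine the cost of not knowing which one holds. In the normal linear model with a bounded dropout hazard, the minimax rate for the slope becomes $(\log n)^{-3/2}$, or $(\log\log n/\log n)^2$ when event times are bounded. We construct an estimator that attains these rates without any independence assumption on censoring. The slope is therefore identified under arbitrarily dependent censoring, and knowing that one of the two assumptions holds does not improve the rate. The outcomes of censored participants are essential: without them, no estimator converges faster than $(\log n)^{-1/2}$.

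*Key words:* Censored covariate; Deconvolution; Dependent censoring; Minimax rate; Robustness.

## 1. Introduction

Studies of progressive disease often relate a baseline score to the time remaining until a clinical event. Vazquez and others (2025), for example, regress a composite Huntington disease score on the time to mild cognitive impairment, which was censored for 78% of participants. The slope measures how fast health declines before onset.

We consider the model
$$Y=\alpha^{\rm T}Z+\beta X+\sigma\epsilon,\qquad \epsilon\sim{\rm Normal}(0,1),\quad \epsilon\perp(X,Z),\tag{1}$$
where $X\ge0$ is the time from baseline to onset and $Z\in\mathbb R^p$ has first entry 1. With $C$ the time of study exit, we observe $n$ independent copies of $(Y,W,\Delta,Z)$, where $W=\min(X,C)$ and $\Delta=I(X\le C)$.

Existing estimators rest on one of two assumptions:
$$\text{(I)}\quad C\perp Y\mid(X,Z),\qquad\qquad \text{(D)}\quad C\perp X\mid (Y,Z).$$
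Under *outcome-independent* censoring (I), the complete case estimator is consistent (Ashner and Garcia, 2024), and Zhang and others (2025) give a locally efficient estimator that needs no correct nuisance model. Under *outcome-dependent* censoring (D), one may use inverse probability weighting (Matsouaka and Atem, 2020), its augmented versions (Vazquez and others, 2025), or the doubly robust and efficient estimator of Han and others (2026). In all of this work, the choice between (I) and (D) is taken as given.

That choice is difficult. Participants with poor scores may leave because of their symptoms, as (D) allows, or because onset is near, as (I) allows. Vazquez and others (2025) show that several estimators built for (I) are inconsistent under (D). We ask whether one estimator can be valid under both, and how accurate it can be.

We show that such an estimator exists and find the optimal rate (Table 1). The same rate holds when both assumptions are abandoned. To our knowledge, neither bound has been obtained before.

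**Table 1. Minimax error for $\beta$ when onset times are unbounded.**

| Knowledge about censoring | Order of error |
|---|---|
| Which of (I) and (D) holds, with $p=1$ | $n^{-1/2}$ |
| One of (I) and (D) holds | $(\log n)^{-3/2}$ |
| No independence assumption | $(\log n)^{-3/2}$ |
| One of (I) and (D) holds; censored participants' outcomes unused | at least $(\log n)^{-1/2}$ |

The closest results concern missing data. Bartlett and others (2014) contrast the analogues of (I) and (D) for a missing covariate. Molenberghs and others (2008) show that every nonignorable model has a missing-at-random counterpart with equal fit, but that counterpart need not satisfy (1). Ma and others (2024) obtain the rate $(\log n)^{-1/2}$ for a normal mean when a fixed fraction of the data is subject to arbitrary missingness. They also treat missing responses in regression; see further Verchand and others (2026) and Ma and others (2026). The same barrier arises here, and we pass it by a factor of $\log n$ using the censored participants' outcomes.

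Our proofs use polynomial approximation and moment matching in Gaussian noise, following Lepski and others (1999) and Cai and Low (2011). Identification from very early events goes back at least to Heckman and Honoré (1989). Goldenshluger and Tsybakov (2004) study deconvolution at the edge of a support.

Section 2 gives the lower bound, and Section 3 gives the estimator that attains it. Section 4 discusses the implications. All proofs are in the Supplementary Material.

## 2. A cautionary note on choosing the censoring assumption

Fix $M\ge\max(5,\sqrt p)$, $\lambda\in(0,1]$ and $B\in[2,\infty]$. Let $\mathcal P_{\rm all}$ contain the laws of $(Y,X,C,Z)$ that satisfy (1) and the following conditions.

- **(A1)** $\|\alpha\|\le M$, and both $|\beta|$ and $\sigma$ lie in $[1/M,M]$.
- **(A2)** $X\le B$, and $X$ has a density $f\le M$ with $f\ge1/M$ on $[0,1]$.
- **(A3)** $\|Z\|\le M$, and the eigenvalues of $E(ZZ^{\rm T}\mid X=x)$ are at least $1/M$ for $x\in[0,1]$.
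- **(A4)** Given $(Y,X,Z)$, the time $C$ has a hazard function bounded by $\lambda$ on $[0,1)$.

No smoothness is imposed. Censoring is unrestricted from time 1 onward, so the study may end then and the overall censoring rate may be high. Let $\mathcal P_{\rm ind}$ and $\mathcal P_{\rm dep}$ be the subclasses satisfying (I) and (D), respectively. Define
$$r_n=\begin{cases}(\log n)^{-3/2},&B=\infty,\\ B(\log\log n/\log n)^2,&B<\infty,\end{cases}\qquad 
\kappa_n=\begin{cases}\log n,&B=\infty,\\ \log n/\log\log n,&B<\infty.\end{cases}$$

### 2.1 A known mechanism

The following benchmark, proved by standard methods, shows that neither subclass is difficult by itself.

**Proposition 1.** *Let $p=1$. Each of $\mathcal P_{\rm ind}$ and $\mathcal P_{\rm dep}$ admits an estimator of $\beta$ whose error is $O_P(n^{-1/2})$ uniformly over that class.*

### 2.2 An unknown mechanism

The union of the two classes is much harder, for every $p\ge1$.

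**Theorem 1.** *There is an absolute constant $c>0$ such that, for all large $n$, some $P_n\in\mathcal P_{\rm dep}$ and $Q_n\in\mathcal P_{\rm ind}$ satisfy*
$$\beta(Q_n)-\beta(P_n)\ge2c\lambda r_n,$$
*while the laws of their observed samples of size $n$ are within $O(1/n)$ in total variation. Consequently, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P_{\rm ind}\cup\mathcal P_{\rm dep}}{\rm pr}_P\bigl(|\tilde\beta-\beta|\ge c\lambda r_n\bigr)\ge\tfrac12 .$$

The law $P_n$ is an ordinary one. Onset is truncated exponential, and the dropout hazard is linear in $Y$ except in the far tails. This hazard tilts the normal density, so the complete cases follow a normal linear model with the wrong slope. The censored cases fit that slope too, apart from small terms at the edges of the onset distribution. The proof shows that normal noise conceals edge terms of order $r_n$.

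It follows that an estimator that is uniformly root-$n$ consistent under (D) errs by order $r_n$ under $Q_n$. Intervals of length $O_P(n^{-1/2})$ around it then have coverage tending to zero. The same holds with the two assumptions exchanged. A preliminary test cannot help, because every test has asymptotically the same rejection probability under $P_n$ and $Q_n$.

## 3. A consistent and rate-optimal estimator for arbitrary censoring

### 3.1 Why censored outcomes are needed

Under a known mechanism, censored observations reduce the variance. Under an unknown mechanism, they change the rate.

**Proposition 2.** *If $\tilde\beta$ depends only on $(\Delta_iY_i,W_i,\Delta_i,Z_i)_{i\le n}$, then*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_{\rm ind}\cup\mathcal P_{\rm dep}}{\rm pr}_P\Bigl(|\tilde\beta-\beta|\ge\frac{\lambda}{24\sqrt{\log n}}\Bigr)\ge\tfrac12 .$$

### 3.2 The edge-matching estimator

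Censoring does not affect the law of $Y-\alpha^{\rm T}Z=\beta X+\sigma\epsilon$. For a suitable function $g$, we can therefore estimate $Eg(|\beta|X)$ from the outcomes of all participants. If $g$ is concentrated near zero, the complete cases estimate $Eg(bX)$ for any trial slope $b$, because very early events are rarely censored. We equate the two estimates.

**Step 1: Early events.** Regress $Y$ on $Z$ by least squares among the complete cases with $W\le n^{-1/2}$, using a generalized inverse if needed. Let $\hat\alpha$ be the coefficient and $\hat\sigma^2$ the mean squared residual, both set to zero if there are no such cases. For all participants put $\hat U_i=Y_i-\hat\alpha^{\rm T}Z_i$. Let $\hat\varsigma$ be the sign of $\sum_i\tanh\hat U_i$.

**Step 2: The edge function.** Put
$$k=\max\{1,\lfloor\kappa_n/(100M)\rfloor\},\qquad s=(\log n)^{-1/2},\qquad q=1-e^{-sMB},$$
with $q=1$ when $B=\infty$. With $T_k$ the Chebyshev polynomial of degree $k$, define
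$$J(v)=\Bigl\{\frac{1-T_k(1-2v)}{2k^2v}\Bigr\}^4,\qquad g(u)=k^2\int_{(1-e^{-su})/q}^1J(v)\,dv=\sum_{j=0}^{4k-3}c_je^{-jsu}.$$
The function $J$ is a Jackson-type kernel. It is a polynomial of degree $4k-4$, so the last equality defines the coefficients $c_j$.

**Step 3: Matching.** Compute
$$\hat\Gamma=\frac1n\sum_{i=1}^n\sum_{j=0}^{4k-3}c_j\exp\Bigl(-js\hat\varsigma\hat U_i-\frac{j^2s^2\hat\sigma^2}2\Bigr),\qquad \hat\Psi(b)=\frac1n\sum_{i=1}^n\Delta_i\,g(bW_i).$$
The function $\hat\Psi$ is nonincreasing on $[0,M]$. With $\sup\emptyset=0$, set
$$\hat\beta=\hat\varsigma\,\sup\{b\in[0,M]:\hat\Psi(b)\ge\hat\Gamma\}.$$

The estimator needs no model for onset or censoring, and it does not use $\lambda$.

**Theorem 2.** *There is a constant $K$, depending only on $M$, such that with probability tending to one uniformly over $\mathcal P_{\rm all}$, the estimator $\hat\beta$ has the sign of $\beta$ and*
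$$|\beta|-K\lambda r_n\le|\hat\beta|\le|\beta|+n^{-1/20}.$$
*The conclusion remains true if (A4) is weakened to ${\rm pr}(\Delta=0\mid X=x)\le\lambda x$ for $x\in[0,1]$.*

The logarithmic part of the error is one-sided: it can only make the estimated decline more conservative. Combining Theorems 1 and 2 answers our question.

**Corollary 1.** *The minimax rate for $\beta$ is $\lambda r_n$ over every class $\mathcal P$ with $\mathcal P_{\rm ind}\cup\mathcal P_{\rm dep}\subseteq\mathcal P\subseteq\mathcal P_{\rm all}$.*

The proof of Theorem 2 also shows that $(\alpha,\beta,\sigma)$ is identified in $\mathcal P_{\rm all}$. Deconvolving $Y-\alpha^{\rm T}Z$ then identifies the whole law of $X$. From $(W,\Delta)$ alone, that law is not identified under dependent censoring (Tsiatis, 1975).

## 4. Discussion

Estimators for a censored covariate can be protected against a wrong nuisance model at no cost in rate. Protection against the wrong independence assumption reduces the rate from $n^{-1/2}$ to a power of $1/\log n$. The cost is proportional to the bound $\lambda$ on the early dropout hazard, and heavy administrative censoring does not worsen the rate.

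Two points follow for Huntington disease cohorts. First, a significant outcome coefficient in a fitted censoring model does not establish (D). Under $P_n$ that coefficient is far larger than $n^{-1/2}$, yet essentially the same data arise under $Q_n$, which satisfies (I). Second, study design can remove the problem. If nobody is lost during a fixed initial period, least squares among the events in that period is root-$n$ consistent whatever happens later.

Our results concern rates. The tuning constants were chosen to shorten the proofs, and we make no claim about finite-sample performance. The estimator relies on normal errors, linearity, and accurately timed early events. Sharp constants and the rates for other error distributions remain open.

---

# Supplementary Material

Write $\ell=\log n$. Let $\phi$ be the standard normal density, $\delta_x$ the point mass at $x$, and $\|\nu\|$ the total variation norm of a signed measure $\nu$. Order symbols and the phrase "for large $n$" are uniform over the class under discussion, but may depend on $(M,\lambda,B)$.

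## S1. Proof of Proposition 1: A known mechanism

Under (I), use least squares among the complete cases with $W\le1$. Given $(X,\Delta)$, the errors remain normal with mean zero. By (A2) and (A4), the expected design matrix is uniformly positive definite. This gives the rate.

Under (D), we use score matching (Hyvärinen, 2007). Let
$$V=(1,X,Y)^{\rm T},\quad \omega(y)=1-y^2,\quad \xi=(\alpha,\beta,-1)^{\rm T}/\sigma^2,\quad A=I(X\le1/2,\ |Y|\le1).$$
Since $\partial_y\log f_{Y|X}=\xi^{\rm T}V$, integration by parts in $y$ gives
$$E(A\omega VV^{\rm T})\,\xi=-E\{A\,\partial_y(\omega V)\}.$$
The density of $(X,Y)$ is bounded below on $\{A=1\}$, so the matrix is uniformly positive definite. Also $\beta=-\xi_2/\xi_3$, with $|\xi_3|\ge M^{-2}$.

Every entry of this system is a linear combination of finitely many moments $E(AX^jY^m)$. By integration by parts in $x$, these are linear combinations of values and bounded-weight integrals of
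$$\Theta_m(t)=E\{Y^mI(|Y|\le1,\ X>t)\},\qquad 0\le t\le1/2 .$$
It therefore suffices to estimate $\Theta_m(t)$ with mean absolute error $O(n^{-1/2})$, uniformly in $t$.

Let $h(t\mid y)$ and $S(t\mid y)$ be the hazard and survival functions of $X$ given $Y=y$. By (A1) and (A2), on $[0,1/2]\times[-1,1]$ both are uniformly bounded and Lipschitz in $y$, and $S$ is bounded below.

Divide $[-1,1]$ into $\lceil\sqrt n\rceil$ equal strata of $Y$, with centers $y_j$ and counts $N_j$. In each nonempty stratum, let $\hat S_j$, $\hat\Lambda_j$ and $R_j$ be the Kaplan–Meier estimator, the Nelson–Aalen estimator and the number at risk. Put $\hat\Theta_m(t)=\sum_j(N_j/n)y_j^m\hat S_j(t)$. The Duhamel equation (Andersen and others, 1993) states that
$$\hat S_j(t)-S(t\mid y_j)=-\int_0^t\hat S_j(u-)\frac{S(t\mid y_j)}{S(u\mid y_j)}\{d\hat\Lambda_j(u)-h(u\mid y_j)\,du\}.$$
The integrand is predictable and lies in $[0,1]$.

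Condition on all the outcomes. By (D), the integrator is the sum of a martingale with predictable variation $O\{I(R_j>0)/R_j\}\,du$ and a drift of size $O\{n^{-1/2}+I(R_j=0)\}\,du$. Each member of a stratum is at risk at time $1/2$ with probability bounded below. Hence $I(R_j>0)/R_j+I(R_j=0)$, which is at most $2/(R_j+1)$, has expectation $O(1/N_j)$.

The strata are conditionally independent. The martingale terms therefore contribute variance $O(\sum_jN_j/n^2)=O(1/n)$ to $\hat\Theta_m(t)$, and the drifts contribute $O(n^{-1/2})$ in absolute mean. Finally, $\sum_j(N_j/n)y_j^mS(t\mid y_j)$ is within $O(n^{-1/2})$ of an average of bounded independent variables with mean $\Theta_m(t)$. ∎

## S2. Proof of Theorem 1: The lower bound

In both laws take $\alpha=0$ and $\sigma=1$. Let the nonconstant entries of $Z$ be random signs, independent of each other and of everything else. Then (A3) holds and $Z$ can be ignored.

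Put $D=\sqrt\ell$ if $B=\infty$ and $D=B$ otherwise, so that $r_n=D/\kappa_n^2$. In this section, let
$$k=\lceil20\kappa_n\rceil,\qquad \gamma=\frac{\lambda D}{96k^2},\qquad b=1+\gamma,\qquad \mu=\frac\lambda4 .$$
For large $n$,
$$2\le D\le\sqrt\ell,\qquad b\le1.1,\qquad \gamma(1+2D)\le\lambda/8,\qquad \gamma\ge\lambda r_n/40000 .$$

### S2.1 The outcome-dependent law

Under $P_n$, let $Y=X+\epsilon$, where $X$ has density $f(x)=c_De^{-x}$ on $[0,D]$. Here $1\le c_D\le1.16$. Given $(X,Y)$, let $C$ be the minimum of 1 and an exponential time with rate
$$\eta(Y)=\max\{0,\min(2\mu,\ \mu-\gamma Y)\}.\tag{S1}$$
Then $P_n\in\mathcal P_{\rm dep}$ and $\beta(P_n)=1$. Define
$$R(t,y)=e^{-\eta(y)t}\int_t^Df(x)\phi(y-x)\,dx .$$
The law $P$ of $(Y,W,\Delta)$ has three parts:

- events at $t\in(0,1)$, with density $p_1(t,y)=e^{-\eta(y)t}f(t)\phi(y-t)$;
- dropouts at $t\in(0,1)$, with density $p_0(t,y)=\eta(y)R(t,y)$;
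- participants censored at time 1, with density $R(1,y)$.

Replace $\eta(y)$ by $\mu-\gamma y$ throughout to obtain $\tilde R$, $\tilde p_1$, $\tilde p_0$ and a signed measure $\tilde P$. Since $\tilde p_0+\tilde p_1=-\partial_t\tilde R$, the measure $\tilde P$ has total mass one. It agrees with $P$ on $\{|y|\le\mu/\gamma\}$, so
$$\|P-\tilde P\|\le E\bigl\{(3+\gamma|Y|)e^{\gamma|Y|}I(|Y|>\mu/\gamma)\bigr\}=O(n^{-2}).\tag{S2}$$
The last step uses the Cauchy–Schwarz inequality, together with $|Y|\le D+|\epsilon|$, $\gamma D\le1$, and $\mu/\gamma-D\ge\ell$ for large $n$.

### S2.2 An exact representation with slope $b$

We use the identity $e^{\gamma ty}\phi(y-x)=e^{\gamma tx+\gamma^2t^2/2}\phi(y-x-\gamma t)$ and substitute $x=bu-\gamma t$. With
$$\tau_t=\frac{D+\gamma t}{b},\qquad H(t,u)=bc_D\exp\{-(\mu-\gamma)t-\gamma^2t^2/2-b(1-\gamma t)u\},$$
this gives
$$\tilde R(t,y)=\int_t^{\tau_t}H(t,u)\phi(y-bu)\,du,\qquad \tilde p_1(t,y)=b^{-1}H(t,t)\phi(y-bt).\tag{S3}$$

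Let
$$m(t,u)=-\partial_t\log H(t,u)=\mu-\gamma+\gamma^2t-b\gamma u .$$
On $[0,1]\times[0,D]$ we have $\lambda/8\le m\le3\lambda/8$. For $t\in[0,1]$ we also have
$$\tau_1\le D,\qquad \tau_1-t\ge(D-1)/b\ge D/4,\qquad 0\le\tau_1-\tau_t\le\gamma .$$

Now differentiate (S3) and use $\tilde p_0=-\partial_t\tilde R-\tilde p_1$. Because $1-b^{-1}=\gamma/b=d\tau_t/dt$, we obtain
$$\tilde p_0(t,y)=\int_{[t,\tau_1]}H(t,u)\phi(y-bu)\{m(t,u)\,du+\nu_t(du)\},\tag{S4}$$
where
$$\nu_t(du)=\frac\gamma b(\delta_t-\delta_{\tau_t})(du)-m(t,u)I(\tau_t<u\le\tau_1)\,du,\qquad \|\nu_t\|\le3\gamma .$$

### S2.3 The outcome-independent law

Let $L_j$ be the orthonormal Legendre polynomials on $[t,\tau_1]$. They satisfy $L_j^2\le(2j+1)/(\tau_1-t)$ on that interval. Put
$$\chi_t(u)=\sum_{j<k}L_j(u)\int L_j\,d\nu_t .$$
Then $\chi_t(u)\,du-\nu_t(du)$ annihilates every polynomial of degree less than $k$, and
$$|\chi_t|\le\frac{k^2\|\nu_t\|}{\tau_1-t}\le\frac{12\gamma k^2}{D}=\frac\lambda8 .$$
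Hence $0\le m+\chi_t\le\lambda/2$.

Define a positive measure for $(C,X)$, in coordinates $(t,u)$, with two parts. On $\{0<t<\min(u,1),\ u<\tau_1\}$ it has density $H(t,u)\{m(t,u)+\chi_t(u)\}$. On the line $\{t=1\}$ it has density
$$a(u)=\begin{cases}H(u,u)/b,&0\le u\le1,\\ H(1,u),&1<u<\tau_1.\end{cases}$$
Set $Y=bX+\epsilon$, with $\epsilon$ independent of $(C,X)$. Let $\tilde Q$ be the induced measure of $(Y,W,\Delta)$, and let $Q_n$ be the joint measure normalized to have mass one. Then $Q_n$ satisfies (1) and (I), with slope $b$.

### S2.4 Distance between the laws

By (S3), $\tilde Q$ and $\tilde P$ agree exactly on the events and on the participants censored at time 1. By (S4), their dropout densities at $(t,y)$ differ by
$$\int_{[t,\tau_1]}F(u)\{\chi_t(u)\,du-\nu_t(du)\},\qquad F(z)=H(t,z)\phi(y-bz).$$
The function $F$ is entire. On the complex circle $|z|=\rho$ with $\rho=e\sqrt\ell$,
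$$|F(z)|\le2\phi(y)\exp(2\rho+b\rho|y|+b^2\rho^2/2).$$
By Cauchy's estimates and $D/\rho\le1/e$, the Taylor polynomial of $F$ at zero of degree $k-1$ approximates $F$ on $[0,D]$ to within $2(D/\rho)^k$ times this bound.

The signed measure $\chi_t\,du-\nu_t$ annihilates that polynomial and has norm at most $D$. Integrating over $t$ and $y$, and using $\int\phi(y)e^{b\rho|y|}dy\le2e^{b^2\rho^2/2}$, we obtain
$$\|\tilde Q-\tilde P\|\le8D(D/\rho)^k\exp(2\rho+b^2\rho^2).$$

The exponential factor is $n^{e^2+o(1)}$. The factor $(D/\rho)^k$ is at most $n^{-20}$ when $B=\infty$, and equals $n^{-10+o(1)}$ when $B<\infty$. Since $e^2<8$, we have $\|\tilde Q-\tilde P\|=O(n^{-2})$.

In particular, $\tilde Q$ has mass $1+O(n^{-2})$. With (S2), the observed laws under $P_n$ and $Q_n$ are within $O(n^{-2})$, so their $n$-fold products are within $O(1/n)$.

### S2.5 Membership in the model

Because $m\le3/8$, we have $a(u)\ge e^{-3/8}H(t,u)/b$ for $0\le t\le\min(u,1)$. Given $X=u$, the hazard of $C$ at $t<\min(u,1)$ is therefore at most
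$$\frac{(\lambda/2)H(t,u)}{a(u)}\le\frac{\lambda\,b\,e^{3/8}}2\le\lambda .$$
The hazard is zero on the rest of $[0,1)$, so (A4) holds.

The unnormalized density of $X$ is at most $1.5\,bc_D\le2$. On $[0,1]$ it is at least $a(u)\ge e^{-b-3/8}\ge0.22$. Also $X\le\tau_1\le B$. Thus (A2) holds for large $n$, and $Q_n\in\mathcal P_{\rm ind}$.

Finally, the events $\{|\tilde\beta-1|<\gamma/2\}$ and $\{|\tilde\beta-b|<\gamma/2\}$ are disjoint. Their probabilities under $P_n$ and $Q_n$, respectively, therefore sum to at most $1+O(1/n)$. The theorem follows with $c=1/80000$. ∎

## S3. Proof of Proposition 2: Discarding censored outcomes

Take $\alpha$, $\sigma$, $Z$ and $\mu$ as in Section S2, but now let $\gamma=\mu/(3\sqrt\ell)$ and $b=1+\gamma$. Under $P\in\mathcal P_{\rm dep}$, let $X$ be uniform on $[0,2]$, let $Y=X+\epsilon$, and let $C$ be the minimum of 1 and an exponential time with rate (S1).

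To construct $Q$, first draw $(W,\Delta)$ from its law under $P$.

- If $\Delta=1$, set $X=W$ and $C=1$.
- If $\Delta=0$, set $C=W$ and draw $X$ independently and uniformly on $(1,2)$.

Then set $Y=bX+\epsilon$ with independent $\epsilon$.

Under $Q$, the density of $X$ is at most 1, and it is at least $e^{-1/2}/2$ on $[0,1]$. The dropout hazard is zero given $X\le1$. Given $X>1$, it is at most
$$\frac{E_P\,\eta(Y)}{{\rm pr}_P(W=1)}\longrightarrow2\mu e^{\mu}<\lambda .$$
So $Q\in\mathcal P_{\rm ind}$ for large $n$.

The pair $(W,\Delta)$ has the same law under $P$ and $Q$. Given $W=t$ and $\Delta=1$, the density of $Y$ under $P$ is proportional to $e^{-\eta(y)t}\phi(y-t)$. Under $Q$ it is $\phi(y-bt)$, which is proportional to $e^{-(\mu-\gamma y)t}\phi(y-t)$.

These two unnormalized densities agree for $|y|\le3\sqrt\ell$. Uniformly in $t\le1$, they have mass $O(n^{-2})$ outside that range and total mass bounded below. The laws of $(\Delta Y,W,\Delta,Z)$ are therefore within $O(n^{-2})$. The two-point argument of Section S2.5 now applies, with $\gamma/2=\lambda/(24\sqrt\ell)$. ∎

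## S4. Proof of Theorem 2: The upper bound

We use (A4) only through its consequence ${\rm pr}(\Delta=0\mid X=x)\le\lambda x$ for $x\le1$. By the symmetry $Y\mapsto-Y$, we may assume $\beta>0$. Write $U=\beta X+\sigma\epsilon$. From now on $k$, $s$ and $q$ are as in Section 3.2.

### S4.1 Preliminary estimators

Let $h=n^{-1/2}$, $A^0=I(X\le h)$, $A=\Delta A^0$ and $\pi_h=EA^0\in[h/M,Mh]$. Then $E(A^0-A)\le h\pi_h$ and $E(A^0U^4)=O(\pi_h)$. Both $E(A^0ZU)$ and $E\{A^0(U^2-\sigma^2)\}$ are $O(h\pi_h)$. The Cauchy–Schwarz inequality therefore gives
$$E(AZU)=O(h^{1/2}\pi_h),\qquad E\{A(U^2-\sigma^2)\}=O(h^{1/2}\pi_h).$$

By (A3), the eigenvalues of $E(AZZ^{\rm T})$ are at least $\pi_h(1/M-M^2h)$. The sample means of $AZZ^{\rm T}$, $AZU$ and $A(U^2-\sigma^2)$ have standard deviations $O\{(\pi_h/n)^{1/2}\}=O(\pi_hn^{-1/4})$. Substitution in the least squares formulas yields
$$\|\hat\alpha-\alpha\|+|\hat\sigma^2-\sigma^2|=O_P(n^{-1/4}).$$

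The function $x\mapsto E\tanh(x+\sigma\epsilon)$ is odd and strictly increasing. By (A1) and (A2), $E\tanh U$ is thus bounded below by a positive constant. Since $\tanh$ is bounded and Lipschitz, $\hat\varsigma=1$ with probability tending to one. Hence the event
$$\mathcal E=\{\hat\varsigma=1,\ \|\hat\alpha-\alpha\|+|\hat\sigma^2-\sigma^2|\le n^{-1/5}\}$$
has probability tending to one uniformly.

### S4.2 Properties of the edge function

Put $w=q/(sk^2)$. For large $n$ we have $r_n\le w\le2\cdot10^4M^3r_n$.

Writing $v=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$ gives $J(v)=\{\sin(k\vartheta)/(k\sin\vartheta)\}^8$. Therefore
$$0\le J(v)\le\min\{1,(k^2v)^{-4}\}\ \text{ on }[0,1],\qquad J(v)\ge(2/\pi)^8\ \text{ on }[0,k^{-2}].$$

The map $v(u)=(1-e^{-su})/q$ is increasing and sends $[0,MB]$ into $[0,1]$. So $g$ is nonincreasing on that interval, with $0\le g\le4/3$.

For large $n$ and $0\le u\le M$, we have $u/(2w)\le k^2v(u)\le u/w$. Also $-g'(u)=J\{v(u)\}e^{-su}/w$. With $c_*=(2/\pi)^8/2$, it follows that
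$$g(u)\le3\min\{1,(w/u)^3\}\ \text{ on }(0,M],\qquad -g'(u)\ge c_*/w\ \text{ on }[0,w].\tag{S5}$$

Next we bound the coefficients. By Bernstein's growth inequality (DeVore and Lorentz, 1993), a polynomial of degree $d$ bounded by 1 on $[-1,1]$ has modulus at most $(2|z|+1)^d$ at every complex $z$. Apply this with $d=4k-3$, in the variable $z=1-2v$.

Viewed as a polynomial in $\zeta=e^{-su}$, the function $g$ is then at most $2(11/q)^d$ in modulus on $|\zeta|=1$, because $|v|\le2/q$ there. Cauchy's estimates give $|c_j|\le2(11/q)^d$.

Now $d\le\kappa_n/(25M)$ for large $n$. Either $q=1$ and $\kappa_n=\ell$, or $\log(1/q)=\tfrac12\log\ell+O(1)$ and $\kappa_n=\ell/\log\ell$. In both cases, for large $n$,
$$\sum_j|c_j|\le n^{1/10},\qquad Mds\le\sqrt\ell/25.\tag{S6}$$

### S4.3 Stochastic error

Let $\Gamma=Eg(\beta X)$ and $\Psi(b)=E\{\Delta g(bX)\}$.

For $a=js$ with $0\le j\le d$, the variable $\exp(-aU-a^2\sigma^2/2)$ has mean $Ee^{-a\beta X}\le1$. By (S6), its second moment is at most $e^{a^2\sigma^2}\le n^{1/625}$. On $\mathcal E$, replacing $(U,\sigma^2)$ by $(\hat U,\hat\sigma^2)$ multiplies this positive variable by a factor within $2\ell n^{-1/5}$ of one. Therefore
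$$E\{|\hat\Gamma-\Gamma|\,I(\mathcal E)\}\le n^{1/10}\bigl(2\ell n^{-1/5}+n^{-1/2+1/1250}\bigr).$$
The summands of $\hat\Psi(b)$ are bounded. For any nonrandom $b\in[0,M]$ we conclude that
$$\hat\Psi(b)-\hat\Gamma=\Psi(b)-\Gamma+O_P(\ell n^{-1/10}).\tag{S7}$$

### S4.4 Bias and conclusion

The difference $\Gamma-\Psi(\beta)=E\{(1-\Delta)g(\beta X)\}$ is nonnegative. Splitting at $X=1$ and using (S5), we have for large $n$
$$0\le\Gamma-\Psi(\beta)\le\lambda M\int_0^1x\,g(\beta x)\,dx+g(\beta)\le\tfrac92M^3\lambda w^2+3M^3w^3\le5M^3\lambda w^2.\tag{S8}$$

For $0\le b<b'\le M$, the difference $g(bX)-g(b'X)$ is nonnegative. By (S5), it is at least $c_*(b'-b)X/w$ when $X\le w/M$. For large $n$ and $x\le w/M$, we have ${\rm pr}(\Delta=1\mid X=x)f(x)\ge1/(2M)$. Hence
$$\Psi(b)-\Psi(b')\ge\frac{c_*w}{4M^3}(b'-b).\tag{S9}$$

Put $b_-=\beta-24M^6\lambda w/c_*$ and $b_+=\beta+n^{-1/20}$. For large $n$ we have $b_->0$. By (S8) and (S9),
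$$\Psi(b_-)-\Gamma\ge M^3\lambda w^2,$$
and, if $b_+\le M$,
$$\Psi(b_+)-\Gamma\le-\frac{c_*w}{4M^3}\,n^{-1/20}.$$

Since $w\ge r_n$, both margins dominate the error in (S7). With probability tending to one uniformly, we therefore have $\hat\varsigma=1$ and $\hat\Psi(b_-)>\hat\Gamma$, and also $\hat\Psi(b_+)<\hat\Gamma$ if $b_+\le M$. Because $\hat\Psi$ is nonincreasing and $\hat\beta\le M$, it follows that $b_-\le\hat\beta\le b_+$. The bound $w\le2\cdot10^4M^3r_n$ completes the proof. ∎
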